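# Undecidable Worst-Case Bounds for Controlled Markov Chains with Stationary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov chain with transition matrix $P_0+\zeta_t\mathcal E$ is driven by a small input $\zeta_t=\varepsilon u_t$. The process $u$ is stationary, with zero mean, summable covariance, and $|u_t|\le1$. Chen, Bušić and Meyn showed that the steady-state mean of a function $f$ shifts by $\varepsilon^2$ times an explicit linear functional of the input covariance, up to $O(\varepsilon^3)$. The largest shift over all such inputs has an expansion
$$\kappa_2(f)\,\varepsilon^2+\kappa_3(f)\,\varepsilon^3+o(\varepsilon^3),$$
and for rational data $\kappa_2$ can be computed to any accuracy. We construct one chain with rational entries, a rational number $c$, and functions $f_\theta,g_\theta$ affine in $\theta\in[0,1]$, with the following properties:

(i) No algorithm decides, given a rational $\theta$, whether $\kappa_2(f_\theta)\le c$. This holds although the second-order formula for $f_\theta$ has no remainder.

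(ii) There is a positive tolerance within which no algorithm approximates $\kappa_3(g_\theta)$.

(iii) The closure of the set of attainable second-order shifts is not semialgebraic.

These follow from a characterization. For rational data, the thresholds in $[0,1]$ at which a sharp second-order bound can cease to hold are exactly the upper semicomputable numbers. As an example, it is undecidable whether a stable scalar rational filter, of bounded order and with algebraic coefficients, has peak-to-RMS gain at most one.

## 1 Introduction

The subject of this paper is the effect of a small stationary disturbance on a Markov chain. Let $X$ evolve on $\{1,\dots,d\}$ with transition matrix $P_0+\varepsilon u_t\mathcal E$ at time $t$, where $u$ is a zero-mean stationary process bounded by one. Write $\pi_\varepsilon$ for the steady-state law of $X_t$, and $R_u$ for the covariance of $u$. It is shown in [1] that, for summable $R_u$,
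$$\pi_\varepsilon(f)=\pi_0(f)+\varepsilon^2\sum_{k\ge1}h_f(k)R_u(k)+O(\varepsilon^3),\tag{1}$$
where $h_f$ is an explicit, geometrically decaying sequence.

To use (1) one must know $R_u$. When only the amplitude of the disturbance is known, the natural improvement is a sharp bound that holds for every input allowed in [1]. Three questions arise:

(i) Can the best constant in the bound $\pi_\varepsilon(f)-\pi_0(f)\le\kappa\varepsilon^2+O(\varepsilon^3)$ be determined?

(ii) Can the sharp bound be carried to third order?

(iii) Does the set of possible second-order terms have a finite description, for example by linear matrix inequalities?

There is reason for optimism. The constant in (i) is known within a factor of two from a frequency-domain calculation, as in the test of [2] for periodic control. It can also be approximated to any accuracy.

Our main result is that the answer to all three questions is nevertheless no. The constant in (i) cannot be compared exactly with a rational number, and the coefficient in (ii) cannot even be approximated. A single chain suffices, and it can be taken arbitrarily close to an i.i.d. sequence. Nothing here affects the validity of (1) for a given input.

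The closest earlier work concerns unobservable Markov decision processes. Their long-run value problem is undecidable [3], and undecidability for probabilistic automata persists in fixed dimension [4]. Chatterjee, Lurie, Saona and Ziliotto [5] proved that under an ergodicity condition the value can be approximated, while exact comparison remains undecidable. Our model with inputs $\pm1$ belongs to their class.

Those theorems concern general products of matrices. They do not reach the small-input limit (1), in which the input acts only through its covariance, weighted by a linear recurrence sequence. The contribution here is to carry out a computation within this quadratic problem. For linear systems, Fijalkow et al. [6] proved reachability undecidable when the control set is a finite union of affine subspaces. Our input is scalar and bounded, and the system is stable.

Several ideas are borrowed. Semicomputable numbers were used to characterize dynamical invariants in [7]. An uncomputable transition point was constructed in [8] for a two-dimensional quantum lattice model. That paper and [9] balance penalties against a small bonus that depends on the size of the workspace, and we use a version of this device. The embedding of a linear system in stochastic matrices goes back to Turakainen [10].

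Section 2 states the results, and Section 3 applies them to linear filters. Section 4 lists limitations and open problems. The proofs are in the appendices.

## 2 Model and main results

### 2.1 Controlled Markov model

Given the input, $X$ is a Markov chain with transition matrices $P_{\varepsilon u_t}$, where $0<\varepsilon<1$. We use the assumptions of [1], with the smoothness condition specialized to an affine family. The timing channel studied in [1] is also affine in the input.

**A1:** $P_z=P_0+z\mathcal E$ is stochastic for $|z|\le1$, and $P_0$ is irreducible and aperiodic.

**A2:** $u$ is stationary with zero mean, $|u_t|\le1$, and $\sum_k|R_u(k)|<\infty$.

**A3:** The spectral density of $u$ has a stable rational spectral factor with distinct poles.

The model is *rational* if $P_0$ and $\mathcal E$ have rational entries. An input is *admissible* if it satisfies A2. It is *simple* if it also satisfies A3 and is a $\pm1$-valued function of a finite, irreducible, aperiodic Markov chain.

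Let $U_1=[I-P_0+\mathbf 1\otimes\pi_0]^{-1}$ be the fundamental matrix. The weights in (1) are obtained from [1, Prop. 2.5]:
$$h_f(k)=\pi_0\mathcal EP_0^{k-1}\mathcal EU_1f .$$
The worst-case shift and its second-order coefficient are
$$V_f(\varepsilon)=\sup_u\ \{\pi_\varepsilon(f)-\pi_0(f)\},\qquad \kappa_2(f)=\sup_u\sum_{k\ge1}h_f(k)R_u(k),\tag{2}$$
with suprema over admissible inputs. Thus $\kappa_2$ is the support function of
$$\mathcal K=\text{closure of }\Big\{\sum_{k\ge1}R_u(k)\,\pi_0\mathcal EP_0^{k-1}\mathcal EU_1:\ u\text{ admissible}\Big\}\subset\mathbb R^d .$$

### 2.2 What can be computed

A real number is *upper semicomputable* if it is the limit of a computable non-increasing sequence of rationals. Such a number need not be computable. An example is $1-\sum_n4^{-n}$, with the sum over the indices $n\ge1$ of programs that halt.

Since $\kappa_2$ is convex and continuous, for any two functions $f,g$ there is a *threshold* $\theta^*(f,g)$ such that
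$$\{\theta\in[0,1]:\kappa_2(f+\theta g)\le\kappa_2(f)\}=[0,\theta^*(f,g)].$$
It measures how far $f$ can be moved in the direction $g$ before its sharp bound fails.

The following elementary facts are proved in Appendix A.

**Proposition 2.1.** *Under A1, for each $f$ there is a number $\kappa_3(f)$ such that*
$$V_f(\varepsilon)=\kappa_2(f)\varepsilon^2+\kappa_3(f)\varepsilon^3+o(\varepsilon^3).$$
*Moreover:*

*(i) $\frac12\bar\kappa\le\kappa_2(f)\le\bar\kappa$, where $\bar\kappa=\max_\omega\sum_kh_f(k)\cos k\omega$.*

*(ii) There is an algorithm that computes $\kappa_2(f)$ to any prescribed accuracy, given a rational model and a rational $f$.*

*(iii) For a rational model and rational $f,g$, the threshold $\theta^*(f,g)$ is upper semicomputable.*

### 2.3 What cannot be computed

The main theorem gives the converse of Proposition 2.1(iii). For $\theta\in[0,1]$, define two combinations of indicator functions of states:
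$$f_\theta=\mathbf 1_{\{1\}}+\theta\,\mathbf 1_{\{2\}},\qquad g_\theta=f_\theta+\mathbf 1_{\{3\}}.$$

**Theorem 2.2.** *Let $\theta^*\in[0,1]$ be upper semicomputable, and let $0<\eta<1$. There is a rational model satisfying A1, with $\pi_0$ uniform and*
$$|d\,P_z(i,j)-1|\le\eta\qquad\text{for all }i,j\text{ and }|z|\le1,$$
*and there are rational numbers $c$ and $c'>0$, such that the following hold for $\theta\in[0,1]$.*

*(i) For $f=f_\theta$, the remainder in (1) vanishes for every admissible input and every $\varepsilon$. Furthermore,*
$$\kappa_2(f_\theta)=c\ \text{ if }\theta\le\theta^*,\qquad \kappa_2(f_\theta)>c\ \text{ if }\theta>\theta^*.$$

*(ii) We have $\kappa_2(g_\theta)=\kappa_2(f_\theta)$, and*
$$\kappa_3(g_\theta)\ge c'\ \text{ if }\theta\le\theta^*,\qquad \kappa_3(g_\theta)=0\ \text{ if }\theta>\theta^*.$$

*(iii) Both statements remain true if the suprema in (2) are restricted to simple inputs.*

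By part (i), for each fixed $\varepsilon$ the inequality
$$\mathsf P\{X_t=1\}+\theta\,\mathsf P\{X_t=2\}\le\frac{1+\theta}{d}+c\,\varepsilon^2$$
holds for all admissible inputs exactly when $\theta\le\theta^*$.

A non-computable choice of $\theta^*$ answers the three questions of the introduction.

**Corollary 2.3.** *There is a fixed rational model satisfying A1, with rational constants $c$ and $c'>0$, for which:*

*(i) No algorithm decides, given a rational $\theta\in[0,1]$, whether $\kappa_2(f_\theta)\le c$.*

*(ii) No algorithm computes $\kappa_3(g_\theta)$ within $c'/3$, given a rational $\theta\in[0,1]$.*

*(iii) The set $\mathcal K$ is not semialgebraic. In particular, it cannot be described by finitely many linear matrix inequalities, even with auxiliary variables and real coefficients.*

The proof of the theorem starts from the identity
$$(\lambda^{L}-\lambda^{L'})^2=\lambda^{2L}-2\lambda^{L+L'}+\lambda^{2L'}.\tag{3}$$
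If three points on a line have consecutive gaps $L$ and $L'$, each term on the right depends on the distance between two of the points. Exponentially decaying pair interactions can therefore test whether two gaps of unbounded size are equal.

Appendix B uses this test to simulate a counter machine on a finite alphabet. Appendix C encodes the alphabet in the switching times of a square wave, in a way that can be enforced and read through the covariance alone. Appendix D realizes the resulting weights by a Markov chain, and Appendix E completes the proofs.

## 3 Example: the peak-to-RMS gain of a filter

For a stable scalar filter $G$, define
$$\|G\|^2=\sup\big\{\mathsf E[(G*u)_0^2]:\ u\text{ stationary},\ |u_t|\le1\big\}.$$
This is the largest output power under a peak constraint on the input. A time-limited version is studied in [11]. For a finite impulse response the maximum is attained on a cycle of a finite graph, and it determines the low-rate Shannon limit of the corresponding binary-input Gaussian channel [12].

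No exact method extends to rational filters.

**Proposition 3.1.** *There is an integer $n_0$ for which the following problem is undecidable: given a stable, causal, scalar rational filter $G$ of order at most $n_0$, with real algebraic coefficients, is $\|G\|\le1$?*

The proof is in Appendix E.

The construction can also be read as a statement about the classical Ising chain with no external field and couplings $h_{f_\theta}(k)$. These decay geometrically and obey a fixed linear recurrence with rational coefficients. By Lemma D.1, the ground-state energy per site is $-\kappa_2(f_\theta)$. It is constant up to $\theta^*$ and strictly smaller beyond, and $\theta^*$ can be uncomputable. The model of [8] has nearest-neighbor interactions, but it is quantum and two-dimensional.

## 4 Conclusions

The second-order formula of [1] yields worst-case bounds that are computable to any accuracy. In general these bounds cannot be made exact, and their sharp third-order correction cannot be approximated. Neither fast mixing of the chain nor Assumption A3 removes the obstruction.

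Our chain has a very large state space and is not reversible. We do not know whether $\kappa_2$ can be determined exactly for reversible chains, or for the queue in [1]. It would also be interesting to know whether some rational model has no periodic maximizing sequence for the quadratic problem.

# Appendices

## A Proof of Proposition 2.1

For $|z|\le\varepsilon$ we have $P_z\ge(1-\varepsilon)P_0$ entrywise, so products of these matrices forget their initial condition uniformly. Hence the steady-state conditional law $\mu_t$ of $X_t$ given $u$ is well defined. It satisfies $\mu_{t+1}=\mu_tP_{\varepsilon u_t}$, and iteration gives
$$\mu_t=\pi_0+\varepsilon\sum_{i\ge1}u_{t-i}\,\mu_{t-i}\,\mathcal EP_0^{i-1}.$$
Since $\mathcal E\mathbf 1=0$, the matrices $\mathcal EP_0^{i-1}$ decay geometrically, and their sum is $\mathcal EU_1$. Substitute the equation into itself three times and take expectations:
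$$\pi_\varepsilon(f)-\pi_0(f)=\varepsilon^2a_2(u)+\varepsilon^3a_3(u)+O(\varepsilon^4),\qquad a_2(u)=\sum_kh_f(k)R_u(k).$$
The coefficients and the error constant are bounded uniformly in $u$. The function $\varepsilon\mapsto\sup_u\{a_2(u)+\varepsilon a_3(u)\}$ is convex and Lipschitz. Its right derivative at zero is $\kappa_3(f)$.

(i) The upper bound follows from the spectral representation and $R_u(0)\le1$. For the lower bound, take $u_t=\cos\phi_t$. At each step the phase $\phi_t$ advances by $\omega$ with probability $\gamma<1$, and is otherwise redrawn uniformly. Then $R_u(k)=\frac12\gamma^{|k|}\cos k\omega$. Let $\gamma\uparrow1$.

(ii) Define
$$\kappa^{(N)}=\max_{z\in\{\pm1\}^N}\frac1N\sum_{1\le s<t\le N}h_f(t-s)z_sz_t.$$
Concatenate copies of a maximizer with independent fair signs, and apply a uniform random shift. This gives an admissible input with $a_2(u)=\kappa^{(N)}$.

The form is multilinear, so $\kappa^{(N)}$ is also its maximum on $[-1,1]^N$. Evaluating it at $(u_1,\dots,u_N)$ and taking expectations gives the second inequality in
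$$\kappa^{(N)}\le\kappa_2(f)\le\kappa^{(N)}+\frac1N\sum_kk|h_f(k)|.$$
The last sum can be bounded effectively, by finding a power of $P_0-\mathbf 1\otimes\pi_0$ with norm at most $\frac12$.

(iii) By (ii), the rationals $\theta\in[0,1]$ with $\kappa_2(f+\theta g)>\kappa_2(f)$ can be enumerated. The threshold is the infimum of these numbers together with $1$. ∎

## B Computation with pair interactions

A *walk* in a directed graph is a two-sided sequence $\mathbf a=(a_j)$ of vertices, called *letters*, in which each $(a_j,a_{j+1})$ is an edge. The graph is *phased* if every letter has a phase in $\mathbb Z_3$ that increases by one along each edge.

**Proposition B.1.** *Let $\theta^*\in[0,1]$ be upper semicomputable. There is a finite phased graph with the following property. For each rational $\lambda\in(0,\frac14]$ there are coefficients $c_\nu(a,b)$, $1\le\nu\le4$, with $c_\nu(a,a)=0$, each an affine function of $\theta$ with rational coefficients, such that the energy of a walk of period $N$,*
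$$H_\theta(\mathbf a)=\frac1N\sum_{j=1}^N\sum_{n\ge1}\sum_{\nu=1}^4c_\nu(a_j,a_{j+n})\lambda^{\nu n},$$
*satisfies:*

*(i) If $0\le\theta\le\theta^*$, then $H_\theta\ge0$ for every periodic walk.*

*(ii) If $\theta^*<\theta\le1$, then $H_\theta<0$ for some periodic walk.*

### B.1 The machine

A counter machine has finitely many control states and counters $x_1,\dots,x_r\in\mathbb Z_+$. The control state $q$ and the set $Z=\{i:x_i=0\}$ determine the next control state and increments $\delta_i\in\{-1,0,1\}$, with $\delta_i\ge0$ for $i\in Z$. Such machines compute every recursive function [13].

Let $\theta_j\downarrow\theta^*$ be a computable rational sequence. Take a machine with two distinguished states $q_+,q_-$, which starts in state $q_0$ with zero counters and runs as follows. For $j=1,2,\dots$, it computes $\theta_j$, visits $q_+$ until the total number of such visits is at least $j\theta_j$, and then visits $q_-$ once. We include a *clock* counter, whose increment is always $+1$.

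Let $N_T^\pm$ count the visits to $q_\pm$ among the first $T$ configurations. At the $j$th visit to $q_-$ we have $N_T^+=\max_{i\le j}\lceil i\theta_i\rceil$. This is at least $j\theta^*$, and its ratio to $j$ tends to $\theta^*$. Hence
$$N_T^+\ge\theta^*N_T^-\ \text{ for all }T;\qquad\text{if }\theta>\theta^*,\text{ then }N_T^+<\theta N_T^-\ \text{ for some }T.\tag{4}$$

### B.2 The graph

A *label* consists of a control state $q$, a set $Z\subset\{1,\dots,r\}$, a color in $\mathbb Z_6$, and two yes/no flags, *initial* and *final*. An initial label must have $q=q_0$ and $Z=\{1,\dots,r\}$.

One label may follow another if its color is one greater and one of two conditions holds:

- the earlier label is final and the later is initial; or
- the earlier is not final, the later is not initial, and the later control state is the one determined by the earlier pair $(q,Z)$.

A *block* has a label and consists of $r+1$ consecutive segments of sites, with lengths $\ell_1,\dots,\ell_{r+1}\ge1$. The segments appear in increasing order of index if the color is even, and in decreasing order if it is odd. For $i\le r$ we require that $\ell_i=1$ exactly when $i\in Z$. The block represents the configuration with control state $q$ and counters $x_i=\ell_i-1$. Segment $r+1$ is padding.

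The first site of a segment is its *head*. A letter records a label, a segment index $i$, whether the site is a head, and a phase. Every edge increases the phase by one, and there are two kinds:

- If $i\notin Z$, each letter of segment $i$ leads to the non-head letter of the same segment.
- A non-head letter, or a head with $i\in Z\cup\{r+1\}$, leads to the head of the next segment. At the end of a block, this is the first head of any block whose label may follow.

Thus a periodic walk either contains no head, or is a periodic concatenation of blocks. The graph does not depend on $\lambda$ or $\theta$.

### B.3 The energy

Index the blocks of a walk by $t$. Let block $t$ have length $n_t$ and heads $p_0^t<\dots<p_r^t$, and put $p_{r+1}^t=p_0^{t+1}$. For $1\le k\le r+1$, set
$$L_k^-=p_0^{t+1}-p_{r+1-k}^t,\qquad L_k^+=p_k^{t+1}-p_0^{t+1}.$$
These are the total lengths of the last $k$ segments of block $t$ and the first $k$ segments of block $t+1$. Because the order alternates, both groups carry the same indices.

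Let $\delta_1,\dots,\delta_r$ be the increments determined by the label of block $t$, and put $\delta_{r+1}=-\sum_{i\le r}\delta_i$. Let $\Delta_k$ be the sum of the $\delta_i$ over those $k$ indices. Define the penalty
$$F_t=\sum_{k=1}^{r+1}\big(\lambda^{L_k^-+\Delta_k}-\lambda^{L_k^+}\big)^2$$
if block $t$ is not final, and $F_t=0$ if it is final.

For a non-final block, $F_t=0$ exactly when every length $\ell_i$ changes by $\delta_i$ in passing to block $t+1$. In that case $n_{t+1}=n_t$. Since $|\lambda^L-\lambda^{L'}|\ge(1-\lambda)\lambda^{L'}$ for distinct integers $L,L'$,
$$F_t>0\quad\Longrightarrow\quad F_t\ge(1-\lambda)^2\lambda^{2n_{t+1}}.\tag{5}$$

Let $w_t=1$ if block $t$ has state $q_+$, let $w_t=-\theta$ if it has state $q_-$, and let $w_t=0$ otherwise. The intended energy is
$$\sum_t\big(F_t+w_t\lambda^{3n_t}+M\lambda^{4n_t}\big),\tag{6}$$
where $M$ is chosen below.

Expand the squares as in (3). Every term of (6) is then a multiple of $\lambda^{\nu(p'-p)}$, where $1\le\nu\le4$ and $p=p_i^s<p'=p_{i'}^{s+o}$ are heads, with $0\le i,i'\le r$ and $o\in\{0,1,2\}$. Its coefficient depends only on $(\nu,i,i',o)$ and the label of block $s$. For the terms $\lambda^{2L_k^+}$, where $s=t+1$, this uses the fact that block $t$ is final exactly when block $t+1$ is initial.

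Two head letters $a,b$ determine the label of $a$, the ranks $i,i'$, and their color difference $o$ modulo $6$. Define $c_\nu(a,b)$ as the sum of the corresponding coefficients. Set it to zero if there are none, or if either letter is not a head. Then $c_\nu(a,a)=0$, since no term has $o=0$ and $i=i'$.

Choose a positive integer $M$ that bounds, for every label of block $s$ and every $\theta\in[0,1]$, the sum of the absolute values of the coefficients with $\nu\le3$.

Colors repeat, so $H_\theta$ contains more than (6). Each term has *echoes*, in which $p'$ is replaced by $p_{i'}^{s+o+6l}$ for $l\ge1$. An echo spans the whole of blocks $s+1,\dots,s+6l-1$. By the arithmetic–geometric mean inequality, its exponential factor is at most
$$\lambda^{l}\,\lambda^{n_{s+1}+\dots+n_{s+4}}\le\frac{\lambda^l}{4}\sum_{j=1}^4\lambda^{4n_{s+j}}.$$
Now $\sum_{l\ge1}\lambda^l\le1$. Over one period, the echoes with $\nu\le3$ therefore total at most $M\sum_t\lambda^{4n_t}$ in absolute value. Those with $\nu=4$ are non-negative and obey the same bound. Consequently,
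$$\sum_t\big(F_t+w_t\lambda^{3n_t}\big)\ \le\ N\,H_\theta(\mathbf a)\ \le\ \sum_t\big(F_t+w_t\lambda^{3n_t}+3M\lambda^{4n_t}\big),\tag{7}$$
with sums over the blocks of one period.

### B.4 Proof of Proposition B.1

(i) A walk without heads has zero energy. For any other periodic walk, cut after each block $t$ that is final or has $F_t>0$.

Within a piece, all blocks have the same length $n$, and the clock segment grows by one from block to block. So a piece has at most $n$ blocks. In particular, cuts do occur.

A piece that follows a final block starts from the initial configuration and reproduces the true computation. Its weights $w_t$ have non-negative sum, by (4).

Any other piece follows a positive penalty, which is at least $(1-\lambda)^2\lambda^{2n}$ by (5). Its weights contribute at least $-n\lambda^{3n}$. Since $n\lambda^n\le\frac14\le(1-\lambda)^2$, the penalty covers this loss. Each penalty is used once, so the left side of (7) is non-negative.

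(ii) Choose $T$ with $N_T^+<\theta N_T^-$. Write the first $T$ configurations as blocks, padded to a common length $n$. Flag only the first as initial and only the last as final, and repeat. Colors and phases recur after six repetitions, so this is a periodic walk. All its penalties vanish, and (7) gives
$$N\,H_\theta\le6\big[(N_T^+-\theta N_T^-)\lambda^{3n}+3MT\lambda^{4n}\big].$$
This is negative for large $n$. ∎

## C Encoding in the covariance

In this appendix $z$ denotes a periodic sequence in $\{\pm1\}^{\mathbb Z}$. For a function $\varphi$ of $(z_0,z_1,\dots)$, write $\langle\varphi\rangle(z)$ for its average over the shifts of $z$. Put $R_z(k)=\langle z_0z_k\rangle$.

Let $\operatorname{var}_n\varphi$ be the largest change in $\varphi$ when $z_0,\dots,z_{n-1}$ are held fixed, and define
$$\|\varphi\|=\sup|\varphi|+\sum_{n\ge1}\operatorname{var}_n\varphi.$$
This is finite for *local* functions, meaning those that depend on finitely many coordinates. It is also finite for $\sum_kh(k)z_0z_k$ when $\sum_kk|h(k)|<\infty$. We shift local functions freely, since this does not change averages.

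### C.1 An exact penalty

The first lemma is a cycle decomposition argument.

**Lemma C.1.** *Let $\chi$ be a local function with values in $\mathbb Z_+$. There is a constant $C$ with the following property. If $\|\varphi\|<\infty$, and $\langle\varphi\rangle\ge0$ on every periodic sequence with $\langle\chi\rangle=0$, then $\langle\varphi\rangle\ge-C\|\varphi\|\langle\chi\rangle$ on all periodic sequences.*

*Proof.* Suppose $\chi$ depends on $z_0,\dots,z_{W-1}$. Call a time $t$ *bad* if $\chi$ is positive on the word of length $W$ starting at $t$. We may assume that bad times exist.

Consider a maximal interval of good times. Let $t$ be its first time, and let $t'$ be the last time in the interval at which the same word starts.

If $t'>t$, the periodic extension of $z_t,\dots,z_{t'-1}$ agrees with $z$ on $[t,t'+W)$. It has no bad time, so the sum of $\varphi$ over its period is non-negative. The sum of $\varphi$ along $z$ over $[t,t')$ is therefore at least $-\sum_n\operatorname{var}_n\varphi$. Hence the sum over $[t,t']$ is at least $-\|\varphi\|$. This last bound also holds if $t'=t$.

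Continue from $t'+1$. Each round eliminates one word, so the interval is exhausted in at most $2^W$ rounds. Each maximal good interval is followed by a bad time, and each bad time contributes at least $-\|\varphi\|$. We may take $C=2^W+1$. ∎

### C.2 A timing code

Enlarge the graph of Proposition B.1 by a disjoint *auxiliary* component. It has four letters $\mathsf a,\mathsf b,\mathsf b',\mathsf c$, with phases $0,1,1,2$, and edges
$$\mathsf a\to\mathsf b\to\mathsf c,\qquad \mathsf a\to\mathsf b'\to\mathsf c,\qquad \mathsf c\to\mathsf a.$$
All coefficients $c_\nu$ involving these letters are zero, so $H_\theta=0$ on auxiliary walks.

Number all the letters $1,\dots,N_0$, and set
$$\sigma(a)=10^a,\qquad m=10^{N_0+1},\qquad \mathcal D=\{\sigma(b)-\sigma(a): a,b\text{ letters}\}.$$
Then $\mathcal D\subset(-m/10,m/10)$. We use the fact that
$$\sum_an_a\sigma(a)=0,\ \text{ with integers }|n_a|\le9,\quad\text{implies that every }n_a=0.\tag{8}$$

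The *code* of a periodic walk $\mathbf a$ is the sequence
$$z_t=(-1)^j\quad\text{for }\tau_j\le t<\tau_{j+1},\qquad\text{where }\tau_j=jm+\sigma(a_j).$$
Its images under shifts, sign change and time reversal are also called codes of $\mathbf a$. They all have the same covariance.

A *run* is a maximal interval on which $z$ is constant. An edge $e=(a,b)$ produces a run of length $|e|=m+\sigma(b)-\sigma(a)$. There are no loops, so by (8) this length determines the edge.

Let $D_t=(z_t-z_{t-1})/2$, and call $t$ a *switch* if $D_t\ne0$. Define
$$Q_z(k)=\langle D_0D_k\rangle=\tfrac14\big[2R_z(k)-R_z(k-1)-R_z(k+1)\big].$$

**Lemma C.2.** *There is a functional $\Phi(z)=b_0+\sum_{1\le k<4m}b_kR_z(k)$ with rational coefficients, and a local function $\chi$ with values in $\mathbb Z_+$, such that:*

*(i) $\langle\chi\rangle(z)=0$ exactly when $z$ is a code.*

*(ii) $\Phi\ge\langle\chi\rangle$ on all periodic sequences, and $\Phi=0$ on codes.*

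*Proof.* Let $m_0=9m/10$. Define $\chi_1,\chi_2,\chi_3$ as the indicators of three local events:

1. There are at least two switches in $(0,m_0]$.
2. The run containing site $0$ does not have length $|e|$ for any edge $e$.
3. There is a switch at $0$ and, for $n=2$ or $n=3$, the $n$th subsequent switch fails to occur at a time in $nm+\mathcal D$.

Put $\chi=\chi_1+\chi_2+\chi_3$.

(i) Codes clearly have $\langle\chi\rangle=0$. Conversely, suppose $\langle\chi\rangle(z)=0$. Then each run of $z$ corresponds to an edge.

For consecutive runs with edges $(a,b)$ and $(a',b')$, the total length lies in $2m+\mathcal D$. By (8), there must be a cancellation in the formal sum $b-a+b'-a'$. So either $b=a'$, and we call the pair *forward*, or $b'=a$, and we call it *backward*. The phases prevent both from holding.

Now take three consecutive runs, with middle edge $(a,b)$, and suppose the direction changes. There are two cases.

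- The outer edges are $(x,a)$ and $(x',a)$. The formal sum of the three edges is $a+b-x-x'$.
- The outer edges are $(b,x)$ and $(b,x')$. The formal sum is $x+x'-a-b$.

In each case $x$ and $x'$ have the phase held by neither $a$ nor $b$, so nothing cancels. By (8), the total length is not in $3m+\mathcal D$, a contradiction. The direction is therefore constant, and $z$ is a code.

(ii) Define
$$\begin{aligned}
\Psi_1&=m_0Q_z(0)-\tfrac12\big(1-R_z(m_0)\big),\\
\Psi_2&=1+\sum_e|e|\,Q_z(|e|),\\
\Psi_3&=\sum_{n=2}^3\Big[Q_z(0)-(-1)^n\sum_{k\in nm+\mathcal D}Q_z(k)\Big].
\end{aligned}$$
We claim that if $\langle\chi_j\rangle=0$ for all $j<i$, then $\Psi_i\ge\langle\chi_i\rangle$, and $\Psi_i=0$ when also $\langle\chi_i\rangle=0$.

The functional $\Psi_1$ is the average of the number of switches in $(0,m_0]$ minus the parity of that number. This proves the claim for $i=1$.

If $\langle\chi_1\rangle=0$, two switches at distance $0<k<2m_0$ are consecutive and have opposite signs. So $-Q_z(k)$ is the number of runs of length $k$ per site, and $\Psi_2=\langle\chi_2\rangle$.

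If also $\langle\chi_2\rangle=0$, every run has length between $0.9m$ and $1.1m$. For $n=2,3$, two switches at a distance in $nm+\mathcal D$ are then exactly $n$ runs apart. The bracket indexed by $n$ in $\Psi_3$ is thus the density of switches that fail the third condition for that $n$. This proves the claim.

Lemma C.1, applied to $\Psi_i-\langle\chi_i\rangle$, now gives constants $C_i$ such that
$$\Psi_i\ge\langle\chi_i\rangle-C_i\sum_{j<i}\langle\chi_j\rangle$$
on all periodic sequences. Take $\Phi=A_1\Psi_1+A_2\Psi_2+\Psi_3$, choosing first $A_2$ and then $A_1$ to be large integers. ∎

### C.3 The quadratic and cubic functionals

Let $z$ be a code of $\mathbf a$, let $n\ge1$, and let $a\ne b$. By (8), the lag $nm+\sigma(b)-\sigma(a)$ determines $n$, $a$ and $b$. Since $D_{\tau_j}=(-1)^j$,
$$Q_z\big(nm+\sigma(b)-\sigma(a)\big)=\frac{(-1)^n}{m}\times\big(\text{density of }j\text{ with }a_j=a,\ a_{j+n}=b\big).$$
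Hence the functional
$$K_\theta(z)=m\sum_{n\ge1}\sum_{a\ne b}\sum_{\nu=1}^4(-\lambda^\nu)^n\,c_\nu(a,b)\,Q_z\big(nm+\sigma(b)-\sigma(a)\big)\tag{9}$$
equals $H_\theta(\mathbf a)$ on every code of $\mathbf a$.

For the third-order statement, define
$$\Theta(z)=\langle D_0D_{k_1}D_{k_2}\rangle,\qquad k_1=m+\sigma(\mathsf c)-\sigma(\mathsf b),\quad k_2=3m+\sigma(\mathsf b')-\sigma(\mathsf b).$$
We have $|\Theta|\le1$. On a code, a nonzero value requires a run of length $k_1$. So $\Theta$ vanishes on all codes of non-auxiliary walks.

Let $z^\circ$ be the code of the auxiliary walk of period $12$ with
$$(a_0,\dots,a_{11})=(\mathsf a,\mathsf b,\mathsf c,\ \mathsf a,\mathsf b,\mathsf c,\ \mathsf a,\mathsf b',\mathsf c,\ \mathsf a,\mathsf b',\mathsf c).$$
The sum of $z^\circ$ over a period is $-2\sum_j(-1)^j\sigma(a_j)$. This is zero, because each letter occurs equally often at even and odd $j$. In each period, the only contribution to $\Theta$ comes from the switches $\tau_4,\tau_5,\tau_7$, whose signs have product $+1$. Thus
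$$z^\circ\text{ has mean zero},\qquad K_\theta(z^\circ)=\Phi(z^\circ)=0,\qquad \Theta(z^\circ)=\frac1{12m}.\tag{10}$$

For $\theta,s\in[0,1]$, let $S(\theta,s)$ be the supremum of $-K_\theta+s\Theta$ over codes. Proposition B.1 and (10) give
$$S(\theta,0)=0\ \text{ if }\theta\le\theta^*,\qquad S(\theta,0)>0\ \text{ if }\theta>\theta^*.\tag{11}$$
Auxiliary codes have value at most $s$, and the value of any other code does not depend on $s$. Therefore
$$S(\theta,s)=S(\theta,0)\qquad\text{if }\theta>\theta^*\text{ and }s\le S(\theta,0).\tag{12}$$

The functional $S(\theta,s)+K_\theta-s\Theta$ is non-negative on codes. It is the average of a function whose norm is bounded uniformly in $\theta,s\in[0,1]$. By Lemmas C.1 and C.2, there is one integer $\Lambda$ such that this functional is at least $-\Lambda\Phi$ on all periodic sequences.

Define a rational number $c_0$, and rational sequences $h^1,h^2$, by collecting coefficients in
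$$-K_\theta-\Lambda\Phi=-c_0+\sum_{k\ge1}h_\theta(k)R_z(k),\qquad h_\theta=h^1+\theta h^2 .$$
Since $\Phi$ vanishes on codes, we have proved that for $\theta,s\in[0,1]$,
$$\sup_{z\text{ periodic}}\Big\{\sum_{k\ge1}h_\theta(k)R_z(k)+s\,\Theta(z)\Big\}=c_0+S(\theta,s).\tag{13}$$

## D Realization by a controlled Markov chain

### D.1 Stationary inputs

Expanding the product that defines $\Theta$, and shifting each monomial, gives
$$\Theta(z)=\sum_Ib_I\Big\langle\prod_{i\in I}z_i\Big\rangle.$$
There are eight terms, with $b_I=\pm\frac18$. Each $I$ consists of three distinct integers in $[0,4m)$, the least of which is $0$. For a stationary process $u$, define $\Theta(u)$ by the same formula with expectations in place of averages, and write $R_u(k)=\mathsf E[u_0u_k]$.

**Lemma D.1.** *Let $\theta,s\in[0,1]$.*

*(i) Every stationary $u$ with $|u_t|\le1$ satisfies $\sum_kh_\theta(k)R_u(k)+s\Theta(u)\le c_0+S(\theta,s)$.*

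*(ii) For every periodic $z$ and $\gamma\in(0,1)$, there is a simple input with $R_u(k)=\gamma^{|k|}R_z(k)$ and $\Theta(u)=0$.*

*(iii) If $z$ has mean zero, there are also simple inputs with this covariance for which $\Theta(u)\to\Theta(z)$ as $\gamma\uparrow1$.*

*Proof.* (i) The left side is $\mathsf E[\varphi(u)]$ for a multilinear $\varphi$ with $\|\varphi\|<\infty$. It is unchanged if the $u_t$ are replaced by conditionally independent signs with conditional means $u_t$. So we may assume that $u$ takes values $\pm1$.

The average of $\varphi$ over the first $N$ shifts of $u$ is within $\|\varphi\|/N$ of its average on the periodic extension of $u_0,\dots,u_{N-1}$. Apply (13), take expectations, and let $N\to\infty$.

(ii) Let $z$ have period $p$. Consider the stationary chain $(B_t,J_t)$ on $\{\pm1\}\times\mathbb Z_p$ that moves from $(b,j)$ to $(b,j+1)$ with probability $\gamma$, and is otherwise redrawn uniformly. Put $u_t=B_tz_{J_t}$.

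This process has the stated covariance. Its law is symmetric under sign change, so its mean and $\Theta(u)$ vanish. Fourier expansion of $R_z$ gives
$$R_u(k)=\sum_{\omega^p=1}a_\omega(\gamma\omega)^{|k|},\qquad a_\omega=a_{\bar\omega}\ge0.$$
The spectral density is a convex combination of Poisson kernels. It is rational and positive, with simple poles, so A2 and A3 hold.

(iii) Omit the sign $B_t$. The mean is still zero and the covariance is unchanged. As $\gamma\uparrow1$, the finite-dimensional laws converge to those of a uniform shift of $z$. ∎

### D.2 The transition matrices

The graph, and hence $m$, does not depend on $\lambda$. We can therefore make the following choices before fixing $M$, $\Lambda$ and $h_\theta$:
$$d=40m+4,\qquad \rho\in\mathbb Q\cap\Big(0,\frac{\eta}{18d^2}\Big],\qquad \lambda=\rho^m .$$

**Lemma D.2.** *There is a rational model on $d$ states satisfying A1, with $\pi_0$ uniform and $|dP_z(i,j)-1|\le\eta$, and there are rationals $\alpha,\beta>0$, such that for every admissible input and every $\varepsilon$,*
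$$\pi_\varepsilon(i)=\frac1d+\alpha\varepsilon^2\sum_{k\ge1}h^i(k)R_u(k)\quad(i=1,2),\qquad \pi_\varepsilon(3)=\frac1d+\beta\varepsilon^3\Theta(u).$$

*Proof.* For $k\ge4m$, only (9) contributes to $h^i(k)$. In this range $h^i$ is a sum of four sequences, the $\nu$th of which is multiplied by $-\lambda^\nu$ when $k$ increases by $m$. So $\{\rho^{-k}h^i(k):k\ge1\}$ satisfies the linear recurrence with characteristic polynomial
$$x^{4m}\prod_{\nu=1}^4\big(x^m+\lambda^{\nu-1}\big).$$
This polynomial has degree $8m$, and its coefficients lie in $[0,6]$.

Let $A$ be $\rho$ times its companion matrix, and let $b=(\rho,0,\dots,0)$. Then
$$h^i(k)=bA^{k-1}Y^i,\qquad k\ge1,\tag{14}$$
where the column $Y^i$ lists the first $8m$ values of $\rho^{-k}h^i(k)$. The entries of $A$ have modulus at most $6\rho$, so its spectral radius is less than one. Choose a rational $\alpha>0$ so that the entries of $\alpha Y^1$ and $\alpha Y^2$ have modulus at most $\rho$.

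Consider a row vector $\xi\in\mathbb R^{d-1}$. Its first three coordinates are $y^1,y^2,y^3$. The others form a vector $v\in\mathbb R^{8m}$ and, for each of the eight terms of $\Theta$, a register $x_0^I,\dots,x_{4m-1}^I$. For $z\in[-1,1]$, define a simultaneous update, with the convention $x_{-1}^I=1$:
$$\begin{aligned}
v&\leftarrow vA+zb,&\qquad y^i&\leftarrow\alpha z\,vY^i\quad(i=1,2),\\
x_j^I&\leftarrow\begin{cases}\rho z\,x_{j-1}^I,&j\in I,\\ \rho\,x_{j-1}^I,&j\notin I,\end{cases}&\qquad y^3&\leftarrow\rho\sum_Ib_I\,x_{4m-1}^I.
\end{aligned}$$
This map is affine in $\xi$ and affine in $z$. For fixed $z$, all its coefficients have modulus at most $6\rho$. When $z=0$ it fixes $\xi=0$.

Identify a vector $\mu\in\mathbb R^d$ of total mass one with the vector $\xi$ given by $\xi_i=\mu(i)-1/d$ for $i<d$. Define row $i$ of $P_z$ as the image of the point mass at $i$.

A point mass has $\|\xi\|_1\le2$, so each coordinate of its image has modulus at most $18\rho$. Every entry of $P_z$, including those of the last column, is thus within $18d\rho\le\eta/d$ of $1/d$. It follows that $P_z$ is positive and stochastic, that the model is rational and satisfies A1, and that $\pi_0$ is uniform.

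Because the update is affine, it sends every probability vector $\mu$ to $\mu P_z$. It therefore governs the conditional law $\mu_t$, with $z=\varepsilon u_t$. Since $\mu_t$ is bounded, we obtain
$$v_t=\varepsilon\sum_{k\ge1}u_{t-k}\,bA^{k-1},\qquad y_{t+1}^i=\alpha\varepsilon^2\sum_{k\ge1}h^i(k)u_tu_{t-k}\quad(i=1,2),$$
and
$$y_{t+4m+1}^3=\rho^{4m+1}\varepsilon^3\sum_Ib_I\prod_{i\in I}u_{t+i}.$$
Take expectations, and set $\beta=\rho^{4m+1}$. ∎

## E Proofs of the main results

### E.1 Proof of Theorem 2.2

Use the model of Lemma D.2, with $c=\alpha c_0$ and $c'=\beta/(12m)$.

By that lemma, the shift in the mean of $f_\theta$ is exactly $\alpha\varepsilon^2\sum_kh_\theta(k)R_u(k)$. Equation (13) and Lemma D.1(i),(ii) give
$$\kappa_2(f_\theta)=c+\alpha S(\theta,0).$$
Part (i) now follows from (11).

For $g_\theta$, put $s=\beta\varepsilon/\alpha$. Then
$$V_{g_\theta}(\varepsilon)=\alpha\varepsilon^2\sup_u\Big\{\sum_kh_\theta(k)R_u(k)+s\,\Theta(u)\Big\},$$
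and so $\kappa_2(g_\theta)=\kappa_2(f_\theta)$.

Suppose $\theta\le\theta^*$. Apply Lemma D.1(iii) to $z^\circ$ and use (10). This gives $V_{g_\theta}(\varepsilon)\ge c\varepsilon^2+c'\varepsilon^3$, so $\kappa_3(g_\theta)\ge c'$.

Suppose $\theta>\theta^*$. For all small $\varepsilon$, Lemma D.1(i) and (12) give $V_{g_\theta}(\varepsilon)\le\kappa_2(f_\theta)\varepsilon^2$. The inputs of Lemma D.1(ii) give the reverse inequality. Hence $\kappa_3(g_\theta)=0$, which proves (ii).

Every lower bound above used simple inputs. The convexity argument for the existence of $\kappa_3$ applies to any nonempty subclass of admissible inputs. This proves (iii). ∎

### E.2 Proof of Corollary 2.3

Take $\theta^*\in(0,1)$ upper semicomputable but not computable. An algorithm as in (i) or (ii) would decide whether a given rational $\theta$ is at most $\theta^*$. Bisection would then compute $\theta^*$.

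For (iii), suppose $\mathcal K$ is semialgebraic. By the Tarski–Seidenberg theorem, so is the continuous function $\psi(\theta)=\kappa_2(f_\theta)-c$. On $[\theta^*,1]$ it vanishes only at $\theta^*$.

We use the Łojasiewicz inequality [14, §2.6]. It states that if $\psi,\phi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\phi$ vanishes wherever $\psi$ does, then $|\phi|^N\le C|\psi|$ for some $N$ and $C$. It gives an integer $N$ such that
$$\psi(\theta)\ge(\theta-\theta^*)^N/N,\qquad\theta^*\le\theta\le1.$$

By Proposition 2.1(ii), we can enumerate the rational pairs $\theta\in[0,1]$, $\delta>0$ with $\psi(\theta)<\delta^N/N$. Each such pair satisfies $\theta-\delta<\theta^*$, and every pair with $\theta\le\theta^*$ is listed. So $\theta^*$ can be approximated computably from below as well as from above. It is then computable, a contradiction.

Finally, a set described by finitely many linear matrix inequalities with auxiliary variables is a projection of a semialgebraic set, and so is semialgebraic. ∎

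### E.3 Proof of Proposition 3.1

Use the same $\theta^*$, and fix a rational $B>\sum_k(|h^1(k)|+|h^2(k)|)$. For rational $\theta\in[0,1]$, equation (14) gives
$$\sum_{k\ge1}h_\theta(k)x^k=\frac{p_\theta(x)}{q(x)},\qquad q(x)=\det(I-xA).$$
Both polynomials have rational coefficients and degree at most $8m$, and $q$ has no zero in the closed unit disk.

On the unit circle, $B|q|^2+\operatorname{Re}(p_\theta\bar q)$ is a positive trigonometric polynomial with rational coefficients. By the Fejér–Riesz theorem it equals $|r_\theta|^2$ for a real polynomial $r_\theta$ of degree at most $8m$. The coefficients of $r_\theta$ are algebraic, and they can be computed from $\theta$ by isolating roots.

With $x$ as the unit delay, the filter $G_\theta=r_\theta/q$ is stable and causal. For stationary $u$ with $|u_t|\le1$,
$$\mathsf E[(G_\theta*u)_0^2]=B\,\mathsf E[u_0^2]+\sum_{k\ge1}h_\theta(k)R_u(k).$$
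Equation (13) and Lemma D.1(i),(ii) give
$$\|G_\theta\|^2=B+c_0+S(\theta,0).$$
In particular $B+c_0=\|G_0\|^2>0$. By (11), the filter $G_\theta/\sqrt{B+c_0}$ has gain at most one exactly when $\theta\le\theta^*$. This is undecidable, and we may take $n_0=8m$. ∎
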